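# Moments on the Original Scale in GARMA Models with GARCH Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The GARMA-GARCH models of Zheng, Xiao and Chen place an ARMA-GARCH structure on a transform of the data. For their log-Gamma model we ask whether the positive series itself has a mean. The answer is all or nothing, and for every model order it is decided by the signs of the coefficients of one explicit power series. Either every positive moment is finite and the tail is of Weibull type, with an exponent and a constant that we compute, or no positive moment is finite. At order one, the first case holds exactly when $\phi_1\ge\sqrt{\alpha_1}+\sqrt{\alpha_1+\beta_1}$ and $\phi_1+\delta_1\ge\sqrt{\alpha_1}$. The first negative coefficient gives the horizon at which mean forecasts become infinite. Parallel results hold for expected prices under the skew Student-$t$ model. We also show that the Gamma maximum likelihood estimator that ignores the GARCH equation is not strongly consistent.

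## 1 Introduction

The generalized autoregressive moving average (GARMA) models of Benjamin et al. (2003) and their martingale version, M-GARMA (Zheng et al., 2015), describe a non-Gaussian series through its conditional distribution and a link function. Zheng et al. (2022), henceforth ZXC, added a GARCH equation. In their log-Gamma model $y_t$ is conditionally Gamma and $\log y_t$ follows an ARMA-GARCH recursion. They give sufficient conditions for stationarity with $E(\log y_t)^4<\infty$, and apply the model to realized volatility.

The quantity to be forecast, however, is $y_t$. Its one-step conditional mean is finite by construction. It is not clear that its five-step conditional mean, or its stationary mean, is finite.

Existing theory suggests that they are not. GARCH processes have power tails (Kesten, 1973; Basrak et al., 2002), and autoregressions driven by them inherit this behavior (Lange, 2011). The exponential of a variable with a power right tail has no positive moment. Exponential moments have been characterized for exponential and log-GARCH recursions with i.i.d. inputs (Hörmann, 2008; Francq et al., 2013), but those results do not cover an exponentiated ARMA-GARCH process. The nearest analogue of what follows is in continuous time, where negative correlation between price and volatility can prevent moment explosions (Andersen and Piterbarg, 2007; Lions and Musiela, 2007).

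In this paper we show that the suggestion is wrong on an explicit set of parameters and right everywhere else. A log-Gamma error with a large standard deviation $\sigma$ can be very negative, but it can hardly exceed $\sigma$. High volatility can therefore only be started by a fall in $\log y_t$, and the subsequent rebound has a maximal speed. The series has moments precisely when the ARMA filter remembers the fall so well that no rebound can overtake it. A comparison principle turns this picture into a necessary and sufficient condition. It also gives the exact logarithmic tail asymptotics, a classification of forecast horizons, and an inconsistency theorem. To our knowledge these results are new already for first-order models.

Section 2 states the results on moments and forecasts, and Section 3 treats estimation. Sections 4 and 5 give examples and apply the results to the models fitted by ZXC. Section 6 concludes, and the proofs are in the Appendix.

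## 2 The Model

### 2.1 GARMA-GARCH models with an edge

Let $L$ be the backward shift, and put
$$\phi(z)=1-\sum_{j=1}^p\phi_jz^j,\quad \delta(z)=1+\sum_{j=1}^q\delta_jz^j,\quad \alpha(z)=\sum_{i=1}^r\alpha_iz^i,\quad \beta(z)=1-\sum_{j=1}^s\beta_jz^j .$$
We consider processes adapted to a filtration $(\mathcal F_t)$ and satisfying
$$\phi(L)x_t=\phi_0+\delta(L)\varepsilon_t,\qquad \beta(L)\sigma_t^2=\omega+\alpha(L)\varepsilon_t^2,\qquad \varepsilon_t\mid\mathcal F_{t-1}\sim Q_{\sigma_t}, \tag{1}$$
where $Q_\sigma$ has mean zero and variance $\sigma^2$. Throughout, $\omega>0$, $\alpha_1>0$, $\alpha_i,\beta_j\ge0$ and $\beta(1)>0$. The family $\{Q_\sigma:\sigma^2\ge\omega\}$ is assumed to have an *edge* at some $\ell\in(0,\infty)$, in the following sense.

- **(E1)** The map $\sigma\mapsto Q_\sigma$ is weakly continuous, and each $Q_\sigma$ has support unbounded below.
- **(E2)** As $\sigma\to\infty$, the law of $\varepsilon/\sigma$ under $Q_\sigma$ converges weakly to a law with support $(-\infty,\ell]$.
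- **(E3)** $M(m):=\sup_\sigma\int \exp\{m(\varepsilon-\ell\sigma)^+\}\,Q_\sigma(d\varepsilon)$ is finite for some $m>0$.

Define coefficients $b_k$, $a_j$ and $\rho_j>0$ by
$$B(z)=\frac{\delta(z)}{\phi(z)}=\sum_{k\ge0}b_kz^k,\qquad A(z)=\frac{\ell^2\alpha(z)}{\beta(z)}=\sum_{j\ge1}a_jz^j,\qquad \frac1{1-A(z)}=\sum_{j\ge0}\rho_j^2z^j .$$
Thus $\rho_0=1$ and $\rho_j^2=\sum_{i=1}^ja_i\rho_{j-i}^2\ge a_1^j$. With $R(z)=\sum_{j\ge1}\rho_jz^j$, set
$$D(z)=B(z)\{1-R(z)\}=\sum_{k\ge0}d_kz^k,\qquad B(z)\{1+R(z)\}=\sum_{k\ge0}g_kz^k, \tag{2}$$
and
$$k^*=\inf\{k:d_k<0\}\in\{1,2,\dots,\infty\}.$$

**Remark 1** (*Interpretation*). Suppose a very large shock $-z$ is followed by errors at the edge, $\varepsilon_t\approx\ell\sigma_t$. These errors are approximately $\rho_1z,\rho_2z,\dots$, and after $k$ steps $x_t$ has moved by $-d_kz$. So $k^*$ is the first lag at which the rebound can overtake the fall. Sign conditions on power series also occur in Nelson and Cao (1992), where they keep the conditional variance positive.

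**Remark 2** (*Stationary solutions*). When we speak of a stationary solution, we mean that $\phi(z)\ne0$ for $|z|\le1$ and that $(x_t,\varepsilon_t,\sigma_t)_{t\in\mathbb Z}$ is strictly stationary with $E\log\sigma_t<\infty$. Then $x_t=\mu+B(L)\varepsilon_t$ with $\mu=\phi_0/\phi(1)$. For such $\phi$, a solution with $E\sigma_t^2<\infty$ exists whenever $\sum\alpha_i+\sum\beta_j<1$. Indeed, the lagged values of $(\varepsilon_t,\sigma_t)$ then form a Feller chain with bounded second moments, and such a chain has an invariant law (Meyn and Tweedie, 2009, Chapter 12).

### 2.2 Some specific models

Two of the three models of ZXC have an edge, as Lemma 1 in the Appendix verifies. The third, the logit-Beta model, has bounded observations, so our question does not arise for it.

**(1) Log-Gamma model.** Here $x_t=\log y_t$ and
$$\varepsilon_t=\log G_t-\psi(c_t),\qquad G_t\mid\mathcal F_{t-1}\sim\mathrm{Gam}(c_t,1),\qquad \psi_1(c_t)=\sigma_t^2,$$
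where $\psi$ and $\psi_1$ are the digamma and trigamma functions. The edge is $\ell=1$, and $M(m)<\infty$ for every $m$.

**(2) GHSST model.** Here $x_t$ is a log return, and $Q_\sigma$ is the centered generalized hyperbolic skew Student-$t$ law of Aas and Haff (2006), with $\nu>4$ and left skewness $\tau<0$. It is the law of
$$\tau(U-EU)+\sqrt U\,Z,$$
where $Z$ is standard normal and independent of $U$. The variable $U$ is inverse Gamma with shape $\nu/2$, scaled so that the variance of the error is $\sigma^2$. The edge is $\ell=\sqrt{(\nu-4)/2}$, and $M(2|\tau|)<\infty$.

Conditions (E1)–(E3) also cover ordinary ARMA-GARCH models whose i.i.d. innovations have support $(-\infty,\ell]$.

### 2.3 Moments and tails

**Theorem 1.** *Consider a stationary solution of (1) under (E1)–(E3).*

1. *If $k^*=\infty$, then $\bar g=\max_kg_k$ is finite, and $Ee^{mx_t}<\infty$ for every $m>0$ with $M(m\bar g)<\infty$.*
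2. *If $k^*<\infty$, there is a constant $C$ such that $P(x_t>z)\ge z^{-C}$ for all large $z$. Hence $Ee^{mx_t}=\infty$ for every $m>0$.*

In the log-Gamma model, then, $y_t$ has all positive moments or none. In the second case $P(y_t>y)\ge(\log y)^{-C}$ for large $y$. The next result describes the first case.

**Theorem 2.** *Consider a stationary log-Gamma model with $k^*=\infty$. Then $\lambda=\{\alpha(1)/\beta(1)\}^{1/2}<1$, and*
$$\Lambda=\frac{B(1)}{1-\lambda},\qquad \sum_{k\ge0}\pi_kz^k=\frac{B(z)}{\Lambda\{1-A(z)/\lambda\}}$$
*define a probability distribution $(\pi_k)$. Let $H=-\sum\pi_k\log\pi_k$ be its entropy, and let $\gamma$ be Euler's constant. Then*
$$-\log P(y_t>y)\sim e^{H-\gamma}\,(e^{-\mu}y)^{1/\Lambda},\qquad y\to\infty. \tag{3}$$

**Theorem 3.** *In a stationary GHSST model, and for $m>0$, $Ee^{mx_t}<\infty$ if and only if $k^*=\infty$ and $m\bar g\le2|\tau|$.*

**Remark 3** (*Linear processes*). Optimizing over a long run of moderately large shocks, which produces the entropy in (3), is a familiar device for linear processes with light-tailed i.i.d. noise (Rootzén, 1987). The difference here is that the noise is heavy-tailed. By Theorem 1 with $B=1$, the variable $e^{\varepsilon_t}$ never has a positive moment.

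### 2.4 Forecasts

We now start (1) from an arbitrary state at time $0$. No stationarity and no condition on the roots of $\phi$ are needed.

**Theorem 4.** *Let $n\ge1$ and $m>0$. In the log-Gamma model the following hold.*

1. *If $n\le k^*$, then $E(y_n^m\mid\mathcal F_0)<\infty$.*
2. *If $n=k^*+1$, then $E(y_n^m\mid\mathcal F_0)$ is finite for $m<c_1/|d_{k^*}|$ and infinite for $m>c_1/|d_{k^*}|$.*
3. *If $n\ge k^*+2$, then*
$$-\log P(y_n>y\mid\mathcal F_0)\asymp(\log y)^{1/(n-k^*)},\qquad y\to\infty,$$
*and so $E(y_n^m\mid\mathcal F_0)=\infty$.*

*In the GHSST model, $E(e^{mx_n}\mid\mathcal F_0)<\infty$ if and only if $n\le k^*$ and $m\max_{k<n}g_k\le2|\tau|$.*

**Remark 4** (*Prices*). Cumulative log returns satisfy (1) with $(1-z)\phi(z)$ in place of $\phi(z)$. The last statement therefore determines exactly which moments of future prices are finite.

## 3 Parameter Estimation

ZXC use simulation to study the maximum likelihood estimator of the log-Gamma-M-GARMA model, which has a constant shape, when the data have GARCH errors. They find its ARMA estimates fairly accurate. Gamma likelihoods are known to be robust when the conditional mean of $y_t$ is correctly specified (Engle and Gallo, 2006). Here only the conditional mean of $\log y_t$ is correct, and Theorem 1 shows that this is not enough.

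Let $\vartheta=(c,\tilde\phi_0,\dots,\tilde\phi_p,\tilde\delta_1,\dots,\tilde\delta_q)$ range over a compact set $\Theta$ on which $c>0$ and $\tilde\delta(z)\ne0$ for $|z|\le1$. Define residuals by
$$\tilde\delta(L)\tilde\varepsilon_t(\vartheta)=\tilde\phi(L)x_t-\tilde\phi_0,\qquad t\ge1,$$
with zero initial residuals. The estimator $\hat\vartheta_T$ minimizes
$$\sum_{t=1}^T\Upsilon(\tilde\varepsilon_t(\vartheta),c),\qquad \Upsilon(u,c)=e^{u+\psi(c)}-c\{u+\psi(c)\}+\log\Gamma(c). \tag{4}$$
Let $\Theta_0$ be the set of $\vartheta\in\Theta$ for which $D(z)\tilde\phi(z)/\tilde\delta(z)$ has no negative coefficient. Note that $d_1=\phi_1+\delta_1-\sqrt{\alpha_1}$.

**Theorem 5.** *Let the data follow a stationary ergodic log-Gamma model with $E\sigma_t^2<\infty$.*

1. *If $\Theta_0$ is nonempty, then almost surely $\operatorname{dist}(\hat\vartheta_T,\Theta_0)\to0$ and*
$$\limsup_{T\to\infty}(\hat\phi_1+\hat\delta_1)\le\phi_1+\delta_1-\sqrt{\alpha_1}.$$
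2. *If $\Theta$ merely contains a point with $\tilde\phi_1+\tilde\delta_1\le d_1$, the same inequality holds almost surely with $\liminf$ in place of $\limsup$.*

Thus a neglected ARCH coefficient $\alpha_1$, however small, causes an error of at least $\sqrt{\alpha_1}$ in the first impulse response. In case 1 this error persists in the limit. In case 2 it recurs along a random sequence of sample sizes.

## 4 Examples

### 4.1 ARMA(1,1)-GARCH(1,1) models

Put $a=\ell\sqrt{\alpha_1}$ and $\varrho=\sqrt{\ell^2\alpha_1+\beta_1}$. Then $\rho_j=a\varrho^{j-1}$ for $j\ge1$, and
$$1-R(z)=\frac{1-(\varrho+a)z}{1-\varrho z}.$$
It follows that
$$d_1=\phi_1+\delta_1-a,\qquad d_k=\varrho\,d_{k-1}+(\phi_1+\delta_1)\phi_1^{k-2}(\phi_1-\varrho-a),\quad k\ge2. \tag{5}$$
We claim that
$$k^*=\infty\quad\Longleftrightarrow\quad \phi_1+\delta_1\ge a\ \text{ and }\ \phi_1\ge a+\varrho. \tag{6}$$
Sufficiency is clear from (5). Conversely, suppose all $d_k\ge0$. The first inequality is $d_1\ge0$. Also, $B=D/(1-R)$ dominates $1/(1-R)$ coefficientwise. This means $(\phi_1+\delta_1)\phi_1^{k-1}\ge a(a+\varrho)^{k-1}$ for all $k\ge1$, which forces the second inequality.

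For the stationary log-Gamma AR(1)-ARCH(1) model, (6) says that $y_t$ has a mean exactly when $\phi_1\ge2\sqrt{\alpha_1}$. The Weibull exponent is then $1/\Lambda=(1-\phi_1)(1-\sqrt{\alpha_1})$. Increasing the persistence can thus turn a series with no moments into one with all moments.

### 4.2 The misspecified estimator

In the log-Gamma model of order one, suppose $a+\varrho<1$, $\phi_1\ge0$ and $\phi_1+\delta_1\ge0$. The choice $(\tilde\phi_1,\tilde\delta_1)=(\varrho,-\varrho-a)$ gives $D\tilde\phi/\tilde\delta=B$. So part 1 of Theorem 5 applies whenever $\Theta$ contains such a point.

The simulation design of ZXC is $(\phi_1,\delta_1,\alpha_1,\beta_1)=(0.95,-0.65,0.06,0.90)$. Here $d_1\approx0.055$ and $d_2\approx-0.028$, so the simulated series has no mean. For a sufficiently large $\Theta$, part 2 gives $\liminf(\hat\phi_1+\hat\delta_1)<0.056$, against a true value of $0.30$. This is an asymptotic statement, and it does not conflict with the small bias that ZXC report for $T\le2000$.

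## 5 Applications

The table evaluates (2) at the point estimates in Tables 3 and 5 of the arXiv version of ZXC.

| Fitted model | $d_1$ | $d_2$ | $d_3$ | $k^*$ |
|---|---|---|---|---|
| Realized volatility, log-Gamma, MLE | 0.229 | 0.026 | −0.157 | 3 |
| Cumulative S&P 500 return, GHSST | 0.506 | 0.110 | −0.305 | 3 |

### 5.1 Realized volatility

The estimates are $(\phi_1,\delta_1,\alpha_1,\beta_1)=(0.9422,-0.3829,0.1093,0.8053)$. Forecast distributions up to three days ahead have all positive moments. Four days ahead, moments are finite up to an order of about $6.4\,c_1$. From five days ahead the conditional mean is infinite, whatever the current state. The fitted model therefore has no mean forecast of weekly realized variance.

### 5.2 Stock returns

The estimates are $\phi_1=-0.0729$, $\alpha_1=0.1196$, $\beta_1=0.8773$, $\nu=6.9631$ and $\tau=-0.2006$. For cumulative returns, $\max_{k<3}g_k\approx1.75$. Reading the returns as percentages, the expected price corresponds to $m=0.01$. It is finite for three days and infinite from the fourth day on.

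In both applications the paths responsible are very rare. A Monte Carlo average may look stable even though its target is infinite. Quantile forecasts remain well defined.

## 6 Concluding remarks

For the log-Gamma and left-skewed GHSST models, the series $D(z)$ decides whether the exponentiated process has moments and how far ahead its mean can be forecast. It also restricts the possible limits of the misspecified Gamma estimator.

Three finer questions are not settled here. We have not identified the best exponent in part 2 of Theorem 1, nor decided the boundary order $m=c_1/|d_{k^*}|$ in Theorem 4. We also have not found the distributional behavior of $\hat\vartheta_T$ when $\Theta_0$ is empty.

## A Appendix

The letter $C$ denotes positive constants that may change from line to line. We write $\xi_t=\varepsilon_t-\ell\sigma_t$. By (E1), (E2) and the portmanteau theorem,
$$\inf_\sigma Q_\sigma(\varepsilon<-z\sigma)>0\qquad\text{for every }z. \tag{7}$$

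**Lemma 1.** *The two models of Section 2.2 satisfy (E1)–(E3) as stated there. In the log-Gamma model, uniformly in $\sigma^2\ge\omega$:*

*(a) $1\le c\sigma\le C$, and $Ee^{\theta G}\le(1-\theta)^{-C}$ for $0<\theta<1$;*

*(b) $\varepsilon-\sigma=\log G+\kappa(c)$, where $-C\le\kappa(c)\le\gamma$ and $\kappa(c)\to\gamma$ as $\sigma\to\infty$;*

*(c) $e^{-Cz}\le P(\varepsilon<-z\sigma)\le P(|\varepsilon|>z\sigma)\le Ce^{-z/C}$ for $z\ge1$.*

*Proof.* Condition (E1) is clear in both models.

In the log-Gamma model, $c\le\psi_1^{-1}(\omega)$ and $\sigma^2=c^{-2}+\psi_1(c+1)$. This gives (a), and also $0\le\sigma-1/c\to0$ as $c\to0$. Since $\kappa(c)=-\psi(c+1)-(\sigma-1/c)$ and $\psi(1)=-\gamma$, we get (b). Parts (a) and (b) give $M(m)<\infty$ for all $m$. The bounds
$$e^{-u}u^c/\Gamma(1+c)\le P(G\le u)\le u^c/\Gamma(1+c)$$
give the left-tail estimates in (c), and $M(1)<\infty$ gives the right-tail estimate. The same bounds show that $-c\log G$ converges to a standard exponential variable $\mathcal E$ as $c\to0$. Hence $\varepsilon/\sigma\Rightarrow1-\mathcal E$.

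In the GHSST model, $\sigma^2=EU+\tau^2(EU)^2/\ell^2$. So $|\tau|EU\le\ell\sigma$, with ratio tending to one as $\sigma\to\infty$. The law of $U/EU$ does not depend on $\sigma$, so $\varepsilon/\sigma\Rightarrow\ell(1-U/EU)$, which gives (E2). Finally,
$$Ee^{2|\tau|(\varepsilon-\ell\sigma)}\le Ee^{-2\tau^2U+2|\tau|\sqrt UZ}=1. \qquad\square$$

We will also use the following fact from Aas and Haff (2006): as $|u|\to\infty$, the GHSST density is of order $|u|^{-\nu/2-1}e^{\tau u-|\tau u|}$.

**Notation.** Let
$$V_t=1+\sum_{0\le i<\max(p,q,r,s)}\bigl(|x_{t-i}|+|\varepsilon_{t-i}|+\sigma_{t-i}\bigr).$$
From (1),
$$\sqrt{\alpha_1}\,|\varepsilon_t|\le\sigma_{t+1}\le CV_t,\qquad V_{t+1}\le C(V_t+|\varepsilon_{t+1}|). \tag{8}$$
For a sequence $f$, define the seminorm $\|f\|_t=(\sum_{j\ge1}a_jf_{t-j}^2)^{1/2}$, and put $S_t(f)=(\omega_t+\|f\|_t^2)^{1/2}$. For a stationary solution,
$$x_t=\mu_t+B(L)\varepsilon_t,\qquad \ell\sigma_t=S_t(\varepsilon), \tag{9}$$
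with $\mu_t=\mu$ and $\omega_t=\ell^2\omega/\beta(1)$. In this case $E\log^+|\varepsilon_t|<\infty$, so $|\varepsilon_{-k}|$ grows subexponentially in $k$, almost surely.

For a process started at time $0$, (9) holds for $t\ge1$ if the errors at times $t\le0$ are replaced by zero. Then $\mu_t$ and $\omega_t>0$ are $\mathcal F_0$-measurable, and $|\mu_t|+\sqrt{\omega_t}\le C_tV_0$. Any other time may serve as the origin.

The triangle inequality and the recursion for $\rho_j$ give, for any $f$ and any nonnegative sequence $v$,
$$S_t\bigl(f+(1+R(L))v\bigr)\le S_t(f)+R(L)v_t. \tag{10}$$

Since $b_k=d_k+\sum_{j=1}^k\rho_jb_{k-j}$, induction gives $g_k\ge b_k\ge\rho_k>0$ for $k<k^*$. In the stationary case with $k^*=\infty$, the $b_k$ decay exponentially, and therefore so do $\rho_k$, $d_k$ and $g_k$. Because $\sum\rho_j^2z^j=\sum_{i\ge0}A(z)^i$, we then have $A(z_0)<1$ for some $z_0>1$.

**Lemma 2** (comparison). *Let $f$ satisfy $f_t-S_t(f)\ge\xi_t$ for $t\le n$, and put $\Delta=\varepsilon-f$. Assume one of the following.*

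*(a) The solution is stationary, $k^*=\infty$, and $f$ grows subexponentially in the past.*

*(b) For some finite $k\le k^*$, $\Delta_t=0$ for all $t\le n-k$. In this case the inequality for $f$ is needed only for $t>n-k$.*

*Then $B(L)\varepsilon_n\le B(L)f_n$.*

*Proof.* We have $\Delta_t\le S_t(\varepsilon)-S_t(f)\le\|\Delta\|_t$, so $u_t=\|\Delta\|_t-\Delta_t$ is nonnegative. With $J_t=\|\Delta\|_t^2$,
$$\Delta_t^2=J_t-2u_t\|\Delta\|_t+u_t^2\le J_t+u_t^2 .$$
Hence $J_t\le A(L)(J_t+u_t^2)$. Iterate this inequality. The remainder $A(L)^iJ_t$ eventually vanishes in case (b), and it is $O(A(z_0)^i)$ in case (a). Therefore
$$J_t\le\sum_{j\ge1}\rho_j^2u_{t-j}^2\le\{R(L)u_t\}^2 ,$$
and so $\Delta_t\le-\{1-R(L)\}u_t$. Only lags smaller than $k^*$ contribute to $B(L)\Delta_n$, and at these lags $b_j,d_j\ge0$. Thus $B(L)\Delta_n\le-D(L)u_n\le0$. $\square$

By (10), the sequence $f=(1+R(L))v$ with $v_t=\xi_t^++\sqrt{\omega_t}$ is admissible in Lemma 2. (For a process started at time $0$, take $v_t=0$ for $t\le0$.) This gives
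$$x_n\le C+\sum_{k\ge0}g_k\xi_{n-k}^+\qquad\text{(stationary, }k^*=\infty), \tag{11}$$
$$x_n\le C_nV_0+\sum_{k<n}g_k\xi_{n-k}^+\qquad\text{(started at }0,\ n\le k^*). \tag{12}$$

**Lemma 3** (rebound). *Fix $k\ge0$ and $\eta>0$. There is $p_*>0$ such that the following holds for every sufficiently large $K$. On the event $|\varepsilon_t|\ge KV_{t-1}$, with conditional probability at least $p_*$ given $\mathcal F_t$,*
$$\max_{1\le j\le k}\bigl|\varepsilon_{t+j}-\rho_j|\varepsilon_t|\bigr|\le\eta|\varepsilon_t|\quad\text{and}\quad \bigl|x_{t+k}-g_k\varepsilon_t^++d_k\varepsilon_t^-\bigr|\le\eta|\varepsilon_t| .$$

*Proof.* Let $0<\eta'<\ell/2$, and require $|\varepsilon_{t+j}/\sigma_{t+j}-\ell|<\eta'$ successively for $j=1,\dots,k$. By (8), $\sigma_{t+j}\ge K/C$ at each step. By (E2), for large $K$ each requirement has conditional probability bounded below.

On the resulting event, (9) with origin $t-1$ shows that the ratios $r_j=|\varepsilon_{t+j}/\varepsilon_t|$ satisfy $r_0=1$ and
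$$r_j=\{1+O(\eta')\}\Bigl\{O(K^{-2})+\sum_{i=1}^ja_ir_{j-i}^2\Bigr\}^{1/2}.$$
So $r_j\to\rho_j$ uniformly as $\eta'\to0$ and $K\to\infty$. Also $\varepsilon_{t+j}>0$ for $1\le j\le k$. Finally, $x_{t+k}=O(V_{t-1})+\sum_{i=0}^kb_i\varepsilon_{t+k-i}$, and
$$b_k\varepsilon_t+\sum_{j=1}^kb_{k-j}\rho_j|\varepsilon_t|=g_k\varepsilon_t^+-d_k\varepsilon_t^-. \qquad\square$$

**Proof of Theorem 1.** For part 1, successive conditioning, monotone convergence and Jensen's inequality give
$$E\exp\Bigl(m\sum_kg_k\xi_{n-k}^+\Bigr)\le\prod_kM(mg_k)\le M(m\bar g)^{\sum_kg_k/\bar g}<\infty. \tag{13}$$
Now apply (11).

For part 2, take $K\ge2$ from Lemma 3 with $k=k^*$ and $\eta=|d_{k^*}|/2$. Call $t$ a *fall* if $\varepsilon_t\le-KV_{t-1}$. Time $1$ is a fall with positive probability, by (E1). If $t$ is a fall, then (8) gives
$$V_t\le C|\varepsilon_t|\le C\sigma_{t+1}. \tag{14}$$
By (7), $t+1$ is then a fall with conditional probability at least some constant $p'>0$. In that case $|\varepsilon_{t+1}|\ge2|\varepsilon_t|$. Taking $n$ successive falls and then applying Lemma 3, we obtain
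$$P\bigl(x_{n+k^*}\ge2^{n-1}|d_{k^*}|\bigr)\ge C^{-1}(p')^n .$$
The assertion follows by stationarity. $\square$

**Proof of Theorem 2.** We have $\lambda^2=A(1)<1$ and $A(1)/\lambda=\lambda<1$. So the $\pi_k$ sum to one and decay exponentially, and $\Lambda\pi_k\ge b_k\ge\alpha_1^{k/2}$. Put
$$z_N=\mu+\Lambda(\log N+\gamma-H).$$
It suffices to prove, for every $\eta\in(0,1)$ and as $N\to\infty$, that
$$P(x_0>z_N-3\Lambda\eta)\ge e^{-N+o(N)},\qquad P(x_0>z_N+3\Lambda\eta)\le e^{-N+o(N)} .$$

*Lower bound.* By Cauchy–Schwarz, $\sigma_t\ge A(L)\varepsilon_t/\lambda$. That is, $\xi_t\le\{1-A(L)/\lambda\}\varepsilon_t$. Applying the positive filter $\Lambda\sum\pi_kL^k$ gives
$$x_0\ge\mu+\Lambda\sum_{k\ge0}\pi_k\xi_{-k}. \tag{15}$$
Let $n=\lceil\sqrt{\log N}\rceil$. For a suitable constant $K_0$ and all large $N$, the event
$$\Bigl\{V_{-n-1}\le K_0,\ \ \sum_{k>n}\pi_k|\xi_{-k}|\le\eta\Bigr\}\in\mathcal F_{-n-1}$$
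has probability at least $1/2$. On it, require successively that
$$N\pi_k\le G_{-k}\le N\pi_k+1,\qquad k=n,n-1,\dots,0 .$$
Note that $\min_{k\le n}N\pi_k\to\infty$.

By (8) and Lemma 1(b), at each step $\sigma_{-k}\le C^{n}\log N\le N$, and so $c_{-k}\ge1/N$. The Gamma density on the required interval is therefore at least $C^{-1}N^{-2}e^{-N\pi_k}$. The whole event has probability at least
$$\tfrac12(CN^2)^{-n-1}e^{-N}=e^{-N+o(N)}.$$

On this event, $\sigma_{-k}\ge\sqrt{\alpha_1}\,\varepsilon_{-k-1}\to\infty$ uniformly in $k<n$. By Lemma 1(b), $\xi_{-k}\ge\log(N\pi_k)+\gamma-o(1)$ uniformly in $k<n$, and $\xi_{-n}\ge0$. Since $\log N\sum_{k\ge n}\pi_k\to0$, (15) gives $x_0\ge z_N-\Lambda\eta-o(1)$.

*Upper bound.* Now fix $n\ge1$ with $\sum_{k>n}\pi_k(1+\log k-\log\pi_k)\le\eta$. Constants may depend on $n$ and $\eta$. By Lemma 1(a) and successive conditioning, for every $\theta<1$ the event
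$$\Bigl\{\sum_{k=0}^nG_{-k}\le N,\quad G_{-k}\le kN\text{ for all }k>n\Bigr\}$$
fails with probability at most $C_\theta e^{-\theta N}$. On this event define
$$\zeta_{-k}=\begin{cases}\gamma+\log(G_{-k}/N+\eta\pi_k),&k\le n,\\ \gamma+\log k,&k>n.\end{cases}$$
Then $|\zeta_{-k}|\le C(1+k)$, and $\xi_t\le\log N+\zeta_t$ for $t\le0$. Applying $\log u\le u-1$ to $u=G_{-k}/(N\pi_k)+\eta$ for $k\le n$ gives
$$\sum_{k\ge0}\pi_k\zeta_{-k}\le\gamma-H+2\eta. \tag{16}$$

Put $F=\log N/(1-\lambda)$ and $f^0=\{1-A(L)/\lambda\}^{-1}\zeta$, so that $|f^0_{-k}|\le C(1+k)$. Concavity of the square root gives
$$S_t(F+f^0)=\bigl\{\lambda^2F^2+2FA(L)f^0_t+\omega_t+\|f^0\|_t^2\bigr\}^{1/2}\le\lambda F+A(L)f_t^0/\lambda+v_t ,$$
where $v_t=(\omega_t+\|f^0\|_t^2)/(2\lambda F)$. In particular $0\le v_{-k}\le C(1+k)^2/F$. By (10), the sequence $f=F+f^0+(1+R(L))v$ satisfies
$$f_t-S_t(f)\ge\log N+\zeta_t\ge\xi_t .$$
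Lemma 2 and (16) now yield
$$x_0\le\mu+\Lambda\log N+\Lambda\sum_k\pi_k\zeta_{-k}+C/F\le z_N+2\Lambda\eta+o(1).$$
Since $\theta<1$ was arbitrary, the proof is complete. $\square$

**Proof of Theorem 3.** Sufficiency, and the necessity of $k^*=\infty$, follow from Theorem 1. Suppose $mg_k>2|\tau|$ for some $k$, and choose $\eta$ with $m(g_k-\eta)>2|\tau|$. Lemma 3 and the right tail of the GHSST density give
$$E(e^{mx_{t+k}}\mid\mathcal F_{t-1})\ge p_*\,E\bigl(e^{m(g_k-\eta)\varepsilon_t};\ \varepsilon_t\ge KV_{t-1}\mid\mathcal F_{t-1}\bigr)=\infty. \qquad\square \tag{17}$$

**Proof of Theorem 4.** All probabilities are conditional on $\mathcal F_0$, and constants may depend on $n$ and on the initial state. For $n\le k^*$, the finiteness claims in both models follow from (12) and the finite version of (13).

Let $n>k^*$ and $j=n-k^*$. For $0<\eta<|d_{k^*}|$, Lemma 3 gives
$$Ee^{mx_n}\ge p_*\,E\bigl(e^{m(|d_{k^*}|-\eta)\varepsilon_j^-};\ \varepsilon_j\le-KV_{j-1}\bigr). \tag{18}$$
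In the GHSST model the right side is infinite, because the conditional left tail is polynomial. Together with (17) at $t=n-k$, this proves the GHSST statement.

For part 2, we have $j=1$. Since $Ee^{u\varepsilon_1^-}<\infty$ exactly when $u<c_1$, (18) gives divergence for $m|d_{k^*}|>c_1$. For the converse, put $v_t=(\xi_t^++\sqrt{\omega_t})1_{\{t\ge2\}}$, and let
$$f_1=\varepsilon_1,\qquad f_t=\rho_{t-1}|\varepsilon_1|+(1+R(L))v_t\quad(t\ge2),$$
with $f_t=0$ for $t\le0$. The seminorms do not depend on the sign of $f_1$. So (10) shows that Lemma 2(b) applies with $k=k^*$, and
$$x_n\le C+g_{k^*}\varepsilon_1^++|d_{k^*}|\varepsilon_1^-+\sum_{k<k^*}g_k\xi_{n-k}^+ .$$
Conditioning on $\mathcal F_1$ and using (13) gives finiteness for $m|d_{k^*}|<c_1$.

For part 3, apply (12) with origin $j$, and then (8):
$$x_n\le C\prod_{i=1}^j\Bigl(1+\frac{|\varepsilon_i|}{\sigma_i}\Bigr)+\sum_{k<k^*}g_k\xi_{n-k}^+ .$$
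Lemma 1(c) and (E3) then give $P(x_n>z)\le C\exp(-z^{1/j}/C)$.

Conversely, the event $\{\varepsilon_i<-u\sigma_i,\ 1\le i\le j\}$ has probability at least $e^{-Cu}$, by Lemma 1(c). For large $u$, time $1$ is a fall on this event. By (14), so are times $2,\dots,j$, and by (8), $|\varepsilon_j|\ge u^j/C$. Lemma 3 gives $P(x_n\ge u^j/C)\ge p_*e^{-Cu}$. $\square$

**Proof of Theorem 5.** Uniformly on $\Theta$,
$$C^{-1}e^u-C\le\Upsilon(u,c)\le C(1+|u|+e^u). \tag{19}$$

*Part 1.* We use the compactness argument of Wald (1949). Let
$$\bar\varepsilon_t(\vartheta)=\tilde\delta(L)^{-1}\{\tilde\phi(L)x_t-\tilde\phi_0\}$$
be the stationary residuals. They are integrable and continuous in $\vartheta$, and $\sup_\Theta|\tilde\varepsilon_t-\bar\varepsilon_t|\to0$ almost surely. They satisfy (1) with transfer function $B\tilde\phi/\tilde\delta$. By Theorem 1, $Ee^{\bar\varepsilon_t(\vartheta)}<\infty$ if and only if $\vartheta\in\Theta_0$.

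Compare (4) at $\hat\vartheta_T$ with its value at a point of $\Theta_0$. By (19) and the ergodic theorem, there is a nonrandom $C_1$ such that
$$\limsup_TT^{-1}\sum_{t\le T}e^{\bar\varepsilon_t(\hat\vartheta_T)}\le C_1\quad\text{almost surely}.$$
By monotone convergence, each $\vartheta\notin\Theta_0$ has a neighborhood $O$ with $E\inf_Oe^{\bar\varepsilon_t}>C_1$. By the ergodic theorem again, $\hat\vartheta_T\notin O$ eventually. Finitely many such neighborhoods cover $\{\vartheta\in\Theta:\operatorname{dist}(\vartheta,\Theta_0)\ge\eta\}$, so the distance tends to zero. The stated inequality follows because the coefficient of $z$ in $D\tilde\phi/\tilde\delta$ is $d_1-\tilde\phi_1-\tilde\delta_1$.

*Part 2.* Put $Y_t=V_0+\log t+\max_{1\le i\le t}|\varepsilon_i|$. The recursions are stable, uniformly on $\Theta$, so there is $C_2\ge1$ with
$$V_i+\sup_\Theta|\tilde\varepsilon_i(\vartheta)|\le C_2Y_t,\qquad1\le i\le t .$$
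By Lemma 1(c), $P(|\varepsilon_t|\ge C^{-1}\log t\mid\mathcal F_{t-1})\ge1/t$ for large $t$. Lévy's conditional Borel–Cantelli lemma shows that $|\varepsilon_t|\ge C^{-1}\log t$ infinitely often. Passing to the last record time of $|\varepsilon_i|$ up to each such $t$, and using (8), we find that $Y_t\le C\sigma_{t+1}$ infinitely often.

Fix $\eta\in(0,1)$, and take $K\ge1/\eta$ from Lemma 3 with $k=1$. Whenever $Y_t\le C\sigma_{t+1}$, (7) and Lemma 3 show that the event
$$z:=-\varepsilon_{t+1}\ge KC_2Y_t,\qquad|\varepsilon_{t+2}-\sqrt{\alpha_1}\,z|\le\eta z$$
has conditional probability bounded below. Lévy's lemma, applied to even and odd $t$ separately, shows that this event occurs infinitely often.

For such a $t$, let $T=t+2$. Uniformly on $\Theta$, and with constants that do not depend on $\eta$,
$$\max_{i\le t}|\tilde\varepsilon_i|\le\eta z,\qquad \tilde\varepsilon_{t+1}=-z+O(\eta z),\qquad \tilde\varepsilon_T=(\tilde\phi_1+\tilde\delta_1-d_1)z+O(\eta z).$$
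Also $T\le3e^{\eta z}$, and $z\to\infty$ along these times. At a point with $\tilde\phi_1+\tilde\delta_1\le d_1$, (19) bounds the criterion (4) by $e^{C\eta z}$ for large $z$. At $\hat\vartheta_T$ the criterion is at least $C^{-1}e^{\tilde\varepsilon_T(\hat\vartheta_T)}-CT$. Hence $\hat\phi_1+\hat\delta_1\le d_1+C\eta$ infinitely often. Letting $\eta\to0$ along a sequence completes the proof. $\square$
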